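\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gr}{\mathrm{G}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
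\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Sizing and Placing Higher-Order Local Dynamics\\ for Structural Output Controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an input-accessible network of identical first-order linear systems whose nodes may be replaced by higher-order systems, each with one scalar output. Homogeneous replacements are known to give structural output controllability for the so-called X-networks. For an arbitrary topology, we find the largest output controllable dimension that homogeneous replacements can give. We prove that it is reached with subsystems of order at most $\delta+1$, where $\delta$ is the generic codimension of the original controllable subspace. This bound is sharp in the worst case, and comes with a bound on the total number of added states. Full dimension is reached exactly under a matching condition known from ensemble control. We then give an exact test of whether modifying a prescribed set of nodes is enough, provided each of them is heterogeneous or has an in-neighbor in the set. When heterogeneity is allowed and orders are unrestricted, the test characterizes the minimum number of modified nodes. A greedy algorithm approximates this number within a logarithmic factor, which is asymptotically optimal unless $\mathrm{P}=\mathrm{NP}$, even for Y-networks.
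\end{abstract}
\begin{IEEEkeywords}
Linear network systems, structural output controllability, higher-order dynamics
\end{IEEEkeywords}

\section{Introduction}

Power grids, regulatory circuits and teams of autonomous agents are all made of many simple units that exchange signals along a graph \cite{Newman}. What a few external inputs can achieve in such a system depends largely on that graph, and describing this dependence is a central task of network control \cite{LB}.

Structural controllability \cite{Lin,Hosoe,DCW} is suited to this task, because it requires knowing only which interconnections are present. When a network lacks the property, one can add inputs \cite{LSB}, add edges \cite{ZZ}, or give the nodes different first-order dynamics \cite{Cowan}. Peruzzo, Baggio and Ticozzi \cite{PBT} proposed a further remedy: keep the graph, raise the order of some nodes, and control one scalar output per node. Their main result \cite[Thm.~2]{PBT} is that homogeneous higher-order nodes suffice for a class called X-networks. They also proved that such nodes never suffice for a second class, the Y-networks, and left open how to minimize the number of heterogeneous modifications there. For networks in neither class, their construction resorts to heterogeneous nodes.

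In this work, we treat every input-accessible network, and ask how large the new subsystems must be and where they must be placed. Let $\delta$ be the generic codimension of the controllable subspace of the original network. First, we determine the largest output controllable dimension available with a given, possibly empty, set of heterogeneous nodes. We reach it with orders at most $\delta+1$ and with an explicit bound on the number of added states (Theorem~\ref{thm:main}). The order bound is sharp in the worst case, and the homogeneous case goes strictly beyond X-networks. Second, we solve the same problem when only a prescribed set of nodes may be modified, assuming that each of them is heterogeneous or has an in-neighbor in the set (Theorem~\ref{thm:place}). This helps on X-networks too: on some of them with $n$ nodes, two homogeneous modifications suffice, whereas every design of the kind given by \cite[Thm.~2]{PBT} needs at least $n-4$. Third, for unrestricted orders, we answer the minimization question of \cite{PBT} with an exact formula, a greedy algorithm and a matching hardness result (Theorem~\ref{thm:min}).

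Apart from \cite{PBT}, the closest works concern ensembles of uncoupled systems with a common sparsity pattern. Chen and Gharesifard \cite{CG} for one input, and Neshaei Moghaddam, Chen and Gharesifard \cite{MCG} for several, characterized the patterns for which the average state of a continuum ensemble can be controllable. Their conditions are accessibility and a matching condition on an acyclic \emph{core}, a notion that we borrow. By multilinearity of the determinant, $n$ members of such an ensemble form an output controllable network of homogeneous nodes of order $n$. We therefore do not claim the matching criterion itself as new. Our contribution lies in the bounds on orders and states and in the placement results, whose proofs do not use \cite{CG,MCG}.

Matching nodes to walk lengths also appears in target control \cite{Gao,Czeizler}, where it is necessary but not sufficient \cite{Xmas}. Dominating sets were used in \cite{NA} for driver nodes that act independently on each outgoing edge. Set cover and submodularity are established tools in input selection \cite{Olshevsky,Clark}. In contrast with those works, we add no inputs.

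Sec.~\ref{sec:model} describes the model and Sec.~\ref{sec:tools} develops two ways of enlarging the output controllable subspace. Sec.~\ref{sec:main} contains the main results, and Sec.~\ref{sec:concl} concludes.

\noindent\textbf{Notation.} The image of a matrix $A$ is $\im A$. We write $e_i$ for the $i$-th coordinate vector, $\mathbf{1}$ for the all-ones vector, and $\diag$ for a (block) diagonal matrix. The cardinality of a set $\Zc$ is $|\Zc|$.

\section{Models and problem}\label{sec:model}

\subsection{Networks of first-order systems}

We adopt the model of \cite{PBT}. The original network is
\begin{equation*}
\Sigma:\quad \dot x=Ax+Bu,\qquad y=x,
\end{equation*}
with $x\in\R^n$ and $u\in\R^m$. Each entry of $A$ and $B$ is either fixed to zero or a free real parameter, and the diagonal of $A$ is zero. The graph $\Gr$ of $\Sigma$ has state nodes $\Vc=\{1,\dots,n\}$ and input nodes $u_1,\dots,u_m$. It has an edge $j\to i$ when $A_{ij}$ is free, and an edge $u_s\to i$ when $B_{is}$ is free.

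A \emph{realization} is a choice of values for the free parameters. We let $d_c(\Sigma)$ be the maximum rank of $\Rc=[B\ AB\ \cdots\ A^{n-1}B]$ over all realizations. The network is \emph{structurally controllable} if $d_c(\Sigma)=n$, and its \emph{deficiency} is
\begin{equation*}
\delta=n-d_c(\Sigma).
\end{equation*}

\subsection{Extended networks and their output controllability}

An \emph{extension} $\hat\Sigma$ of $\Sigma$ is specified by orders $\hat n_i\ge1$ and a set $\Hc\subseteq\Vc$ of \emph{heterogeneous} nodes. Node $i$ has state $\hat x_i\in\R^{\hat n_i}$ and obeys
\begin{equation*}
\dot{\hat x}_i=\hat a_i\hat x_i+\sum_{j\ne i}\hat a_{ij}\hat x_j+\hat b_iu,\qquad \hat y_i=\hat c_i\hat x_i\in\R .
\end{equation*}
The block $\hat a_{ij}$ is free if $j\to i$ is an edge, the $s$-th column of $\hat b_i$ is free if $u_s\to i$ is an edge, and $\hat a_i$ is free if $i\in\Hc$. Otherwise these quantities are zero. The row $\hat c_i$ is free if $\hat n_i>1$ and equals $1$ if $\hat n_i=1$. Designs with sparser blocks are special realizations of this structure.

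The extension is \emph{homogeneous} if $\Hc=\emptyset$. Node $i$ is \emph{modified} if $\hat n_i>1$ or $i\in\Hc$. We write $\hat n=\sum_i\hat n_i$, and denote the overall matrices by $\hat A,\hat B,\hat C$ and the controllability matrix by $\hat\Rc$. The \emph{output controllable dimension} $d_o(\hat\Sigma)$ is the maximum rank of $\hat C\hat\Rc$. The extension is \emph{structurally output controllable} if $d_o(\hat\Sigma)=n$.

Two elementary facts will be used repeatedly. A polynomial matrix attains its maximum rank outside a proper algebraic set, so a generic realization attains any finite number of such maxima at once. Moreover, raising orders or enlarging $\Hc$ never decreases $d_o$, since the new parameters can be set to zero.

Our problem is to maximize $d_o(\hat\Sigma)$ while keeping the orders, the total dimension, or the number of modified nodes small.

\section{Output controllability analysis of extended networks}\label{sec:tools}

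\subsection{Graph-theoretic and algebraic tools}

A \emph{walk} may repeat nodes, and its length is its number of edges. A \emph{stem} is a walk from an input node without repetitions. Cycles are elementary and include self-loops. A system is \emph{input-accessible} if every state node lies on a stem. A set of state nodes is \emph{matchable} if its members can be assigned pairwise distinct in-neighbors, which may be state or input nodes. We rely on two classical results.

\begin{theorem}[\cite{Lin,Hosoe,DCW}]\label{thm:hosoe}
For an input-accessible structured system, possibly with self-loops, $d_c$ is the largest number of state nodes covered by vertex-disjoint stems and cycles. The system is structurally controllable if and only if the set of all state nodes is matchable.
\end{theorem}

\begin{theorem}[Rado's theorem, defect form \cite{Rado,Perfect}]\label{thm:rado}
Let $\Qc_1,\dots,\Qc_K$ be nonempty subsets of a finite-dimensional vector space. The maximum of $\dim\spn\{q_1,\dots,q_K\}$ over all choices $q_k\in\Qc_k$ equals
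\begin{equation*}
\min_{\Jc\subseteq\{1,\dots,K\}}\Big\{\dim\spn\bigcup_{k\in\Jc}\Qc_k+K-|\Jc|\Big\}.
\end{equation*}
\end{theorem}

Consider an input-accessible network with $\delta>0$. It is an \emph{X-network} if $\Vc$ can be covered by stems and cycles, not necessarily disjoint, with no two stems leaving the same input. It is a \emph{Y-network} if $\Gr$ is acyclic and each state node is reachable from only one input. These are the forms in which the two definitions are used in \cite[Sec.~IV]{PBT}.

Fix $\Hc\subseteq\Vc$, and let $\Sigma_\Hc$ be the extension with heterogeneous set $\Hc$ and all orders equal to one. Its graph $\Gr_\Hc$ is $\Gr$ with a self-loop at each node of $\Hc$. We put
\begin{equation*}
\delta_\Hc=n-d_c(\Sigma_\Hc)\le\delta .
\end{equation*}
The next two definitions refer to $\Gr_\Hc$.

\begin{definition}
The \emph{core} $\Vc_0$ is the set of state nodes that neither lie on a cycle nor are reachable from one \cite{CG}. A pair $(s,k)$ is a \emph{label} of $i\in\Vc_0$ if there is a walk of length $k$ from $u_s$ to $i$. We let $n_0=|\Vc_0|$, and let $\mu$ be the largest number of core nodes that can be assigned pairwise distinct labels.
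\end{definition}

No edge enters $\Vc_0$ from $\Vc\setminus\Vc_0$, and $\Vc_0\cap\Hc=\emptyset$. The core and the inputs thus form an acyclic network $\Sigma_0$ of their own, whose deficiency we call $\delta_0$. For an empty core, $\mu=\delta_0=0$. From $d_c(\Sigma_\Hc)\le d_c(\Sigma_0)+n-n_0$ we get $\delta_0\le\delta_\Hc$. There are at most $mn_0$ labels, so $\mu$ is computable in polynomial time by bipartite matching.

\begin{definition}
A nonempty set $\Mc\subseteq\Vc$ is \emph{anchored} if each of its nodes has an in-neighbor in $\Mc$, where a node of $\Hc$ counts as its own in-neighbor.
\end{definition}

A single heterogeneous node is anchored. So is a cycle, a cycle together with a path leaving it, and any union of anchored sets. For $\Mc\subseteq\Vc$, let $\Nc[\Mc]$ consist of $\Mc$ and its out-neighbors. If $\Mc$ is anchored, every node of $\Nc[\Mc]$ has an in-neighbor in $\Mc$ in the graph $\Gr_\Hc$.

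Walking backwards inside an anchored set leads to a cycle, so anchored sets avoid the core. Conversely, $\Vc\setminus\Vc_0$ is anchored when it is nonempty. We may therefore define
\begin{equation*}
\ell=\max_{i\in\Vc\setminus\Vc_0}\ \min\{|\Mc|:\ \Mc\text{ anchored},\ i\in\Nc[\Mc]\},
\end{equation*}
with $\ell=0$ if $\Vc_0=\Vc$. Always $\ell\le n-n_0$, and $\ell$ is small when every node outside the core is close to a short upstream cycle.

\subsection{Enlarging the output controllable subspace}

Our first construction applies to acyclic networks. It shows that each unit of order yields a new output dimension until the labels run out.

\begin{lemma}\label{lem:layer}
Let $\Gr$ be acyclic and let $\hat\Sigma$ be a homogeneous extension. Let $\hat\Sigma^+$ be obtained by raising every order by one. Then
\begin{equation*}
d_o(\hat\Sigma)\le\mu,\qquad d_o(\hat\Sigma^+)\ge\min\{\mu,\ d_o(\hat\Sigma)+1\}.
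\end{equation*}
\end{lemma}
\begin{proof}
Every homogeneous extension satisfies $\hat A^n=0$, so we keep only the first $n$ blocks of all controllability matrices. Index the $s$-th column of $\hat A^{k-1}\hat B$ by $(s,k)$. A row of $\hat\Rc$ that belongs to node $i$ vanishes outside the labels of $i$, and so does row $i$ of $\hat C\hat\Rc$. A nonzero term in the expansion of an $r\times r$ minor of $\hat C\hat\Rc$ assigns distinct labels to $r$ nodes. This proves the first inequality.

Fix a realization attaining $d_o(\hat\Sigma)$. For $\Ic\subseteq\Vc$, let $\Lc_\Ic$ be the set of labels of nodes in $\Ic$. Let $\Wc_\Ic\subseteq\R^{\Lc_\Ic}$ be the span of the rows of $\hat\Rc$ that belong to these nodes. Then
\begin{equation}\label{eq:cuts}
\begin{aligned}
d_o(\hat\Sigma)&\le\dim\Wc_\Ic+n-|\Ic|,\\
\mu&\le|\Lc_\Ic|+n-|\Ic|.
\end{aligned}
\end{equation}

Let $(A_1,B_1)$ be the realization of $\Sigma$ with all free entries equal to one. Let $q_i(\theta)$ be row $i$ of the controllability matrix of
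\begin{equation}\label{eq:layer}
\big(\theta^mA_1,\ B_1\diag(\theta,\theta^2,\dots,\theta^m)\big).
\end{equation}
Entry $(s,k)$ of $q_i(\theta)$ is $\theta^{m(k-1)+s}$ times the number of walks of length $k$ from $u_s$ to $i$. Different pairs $(s,k)$ have different exponents.

Suppose that $\dim\Wc_\Ic<|\Lc_\Ic|$. Take a nonzero linear form $\psi$ on $\R^{\Lc_\Ic}$ that vanishes on $\Wc_\Ic$, and a node $i\in\Ic$ with a label at which $\psi$ has a nonzero coefficient. Then $\psi(q_i(\theta))$ is a nonzero polynomial. Hence $q_i(\theta)\notin\Wc_\Ic$ for all but finitely many $\theta$. Choose a real $\theta$ that works for all such sets $\Ic$.

Append \eqref{eq:layer} to the fixed realization as an uncoupled diagonal block driven by the same input. This adds one state to each node, and gives admissible state and input matrices for $\hat\Sigma^+$. The new row spaces satisfy
\begin{equation*}
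\dim\Wc^+_\Ic\ge\min\{|\Lc_\Ic|,\ \dim\Wc_\Ic+1\}\quad\text{for all }\Ic .
\end{equation*}
Apply Theorem~\ref{thm:rado}, with $\Qc_i$ the set of rows belonging to node $i$. By \eqref{eq:cuts}, we can select one row per node so that the selected rows have rank at least $\min\{\mu,d_o(\hat\Sigma)+1\}$. It remains to let each $\hat c_i$ read the selected state.
\end{proof}

The second construction adds states only on anchored sets. It uses the following consequence of the classical fact that nonzero modes of an input-accessible system are generically controllable.

\begin{lemma}\label{lem:nonzero}
Let $\hat\Sigma$ be an extension of an input-accessible network. Then $\im\hat A^{\hat n}\subseteq\im\hat\Rc$ for generic realizations. Consequently, \emph{every} realization satisfies
\begin{equation*}
d_o(\hat\Sigma)\ge\rank\hat C\,[\hat\Rc\ \ \hat A^{\hat n}].
\end{equation*}
\end{lemma}
\begin{proof}
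All entries of the admissible blocks are free, so $\hat\Sigma$ is input-accessible. Generically, its only possible uncontrollable eigenvalue is zero (see Appendix~\ref{app:modes}). The map induced by $\hat A$ on $\R^{\hat n}/\im\hat\Rc$ is then nilpotent, which gives the inclusion. Thus $\hat C[\hat\Rc\ \hat A^{\hat n}]$ and $\hat C\hat\Rc$ have the same generic rank, and no realization exceeds the generic rank.
\end{proof}

Lemma~\ref{lem:nonzero} allows us to count nonzero modes even in a realization where the input does not reach them. We can thus compute with triangular realizations, whose eigenvectors are explicit.

\begin{lemma}\label{lem:modes}
Let $\hat\Sigma$ be an extension of an input-accessible network, with heterogeneous set $\Hc$. Let $(\bar A,\bar B,\bar C)$ be any realization, with controllability matrix $\bar\Rc$. Let $\Mc_1,\dots,\Mc_K$ be anchored in $\Gr_\Hc$, repetitions allowed. Let $\Kc_k$ be the smallest $\bar A$-invariant subspace containing all vectors supported on the states of the nodes in $\Nc[\Mc_k]$.

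Obtain $\hat\Sigma'$ from $\hat\Sigma$ by raising the order of each node $j$ by $|\{k:j\in\Mc_k\}|$. Then
\begin{equation}\label{eq:modes}
d_o(\hat\Sigma')\ge\min_{\Jc}\Big\{\dim\bar C\Big(\im\bar\Rc+\sum_{k\in\Jc}\Kc_k\Big)+K-|\Jc|\Big\},
\end{equation}
where $\Jc$ ranges over the subsets of $\{1,\dots,K\}$.
\end{lemma}
\begin{proof}
Arrange the new states in $K$ groups, group $k$ being indexed by $\Mc_k$. For each $i\in\Nc[\Mc_k]$ choose an in-neighbor $\pi_k(i)\in\Mc_k$ in $\Gr_\Hc$. Let $\Pi_k$ be the matrix indexed by $\Mc_k$ with ones in the positions $(j,\pi_k(j))$ and zeros elsewhere. Then $\Pi_k\mathbf 1=\mathbf 1$.

Take a real $\lambda_k\ne0$ that is not an eigenvalue of $\bar A$, and a vector $f_k$ supported on the old states of the nodes in $\Nc[\Mc_k]$. Define a matrix $F_k$, with columns indexed by $\Mc_k$, by placing each entry of $f_k$ that belongs to a node $i\in\Nc[\Mc_k]$ in column $\pi_k(i)$. All other entries are zero, so $F_k\mathbf 1=f_k$. Set
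\begin{equation*}
A'=\begin{bmatrix}\bar A&[F_1\ \cdots\ F_K]\\0&\diag(\lambda_1\Pi_1,\dots,\lambda_K\Pi_K)\end{bmatrix},\quad
B'=\begin{bmatrix}\bar B\\0\end{bmatrix},
\end{equation*}
and $C'=[\bar C\ \ 0]$. Each new nonzero entry follows an edge of $\Gr_\Hc$, so this is a realization of $\hat\Sigma'$. Its controllable subspace is $\im\bar\Rc\times\{0\}$.

Put $z_k=(\lambda_kI-\bar A)^{-1}f_k$. The vector equal to $z_k$ on the old states, to $\mathbf 1$ on group $k$, and to zero elsewhere is an eigenvector of $A'$ with eigenvalue $\lambda_k\neq0$. It therefore lies in the image of every power of $A'$. Lemma~\ref{lem:nonzero} yields
\begin{equation*}
d_o(\hat\Sigma')\ge\dim\bar C\big(\im\bar\Rc+\spn\{z_1,\dots,z_K\}\big).
\end{equation*}

As $\lambda_k$ and $f_k$ vary, the vectors $z_k$ span $\Kc_k$. Indeed, they lie in $\Kc_k$ by invariance. Conversely, a linear form that annihilates all of them annihilates every coefficient $\bar A^tf_k$ of their expansion in powers of $1/\lambda_k$, and hence annihilates $\Kc_k$.

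The choices for different $k$ are independent. Theorem~\ref{thm:rado}, applied to the sets of possible vectors $\bar Cz_k$ in the quotient space $\R^n/\im(\bar C\bar\Rc)$, gives \eqref{eq:modes}.
\end{proof}

\section{Size and placement of higher-order local dynamics}\label{sec:main}

\subsection{Making general networks structurally output controllable}

We first allow the order of any node to be raised. Lemma~\ref{lem:layer} takes care of the core, and Lemma~\ref{lem:modes} of the other nodes.

\begin{theorem}\label{thm:main}
Let $\Sigma$ be input-accessible and $\Hc\subseteq\Vc$, and let $\Vc_0,n_0,\delta_0,\mu,\ell$ refer to $\Gr_\Hc$. Every extension with heterogeneous set $\Hc$ satisfies
\begin{equation}\label{eq:max}
d_o(\hat\Sigma)\le n-n_0+\mu .
\end{equation}
Equality holds for such an extension with
\begin{gather}
\hat n_i\le\delta_0+1\ \ (i\in\Vc_0),\qquad \hat n_i\le\delta_\Hc+1\ \ (i\notin\Vc_0),\label{eq:orders}\\
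\hat n\le n+\delta_0n_0+\delta_\Hc\,\ell .\label{eq:total}
\end{gather}
In particular, no order needs to exceed $\delta+1$.
\end{theorem}
\begin{proof}
The core outputs of $\hat\Sigma$ are the outputs of a homogeneous extension of $\Sigma_0$. By Lemma~\ref{lem:layer}, the corresponding rows of $\hat C\hat\Rc$ have rank at most $\mu$. There are $n-n_0$ other rows, which proves \eqref{eq:max}. We reach equality in two steps.

\textbf{Step 1:} Start from $\Sigma_\Hc$ and give every core node order $\delta_0+1$. Since $d_c(\Sigma_0)=n_0-\delta_0$, applying Lemma~\ref{lem:layer} $\delta_0$ times shows that the core rows now have generic rank $\mu$. By monotonicity, the whole extension has $d_o\ge n-\delta_\Hc$.

\textbf{Step 2:} Suppose that the current extension has core rows of generic rank $\mu$, but $d_o<n-n_0+\mu$. Take a realization $(\bar A,\bar B,\bar C)$ that attains both ranks and has all $\hat c_i\ne0$, and put $\Oc=\im(\bar C\bar\Rc)$. The projection of $\Oc$ on the core coordinates has dimension $\mu$. If $\Oc$ contained $e_i$ for all $i\notin\Vc_0$, its dimension would be $n-n_0+\mu$. Hence $e_i\notin\Oc$ for some $i\notin\Vc_0$.

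Choose an anchored set $\Mc_1$ with $i\in\Nc[\Mc_1]$ and $|\Mc_1|\le\ell$, and raise the orders on $\Mc_1$ by one. Since $\hat c_i\ne0$, we have $e_i\in\bar C\Kc_1$. Lemma~\ref{lem:modes} with $K=1$ shows that $d_o$ grows by at least one. The core rows keep their generic rank, because $\Mc_1$ avoids the core.

Equality in \eqref{eq:max} is therefore reached after at most $\delta_\Hc$ repetitions of Step~2. Step~1 adds $\delta_0$ states to each core node. Each repetition of Step~2 adds at most $\ell$ states, at distinct nodes outside the core. This gives \eqref{eq:orders} and \eqref{eq:total}.
\end{proof}

The choice $\Hc=\emptyset$ describes what homogeneous dynamics can achieve.

\begin{corollary}\label{cor:hom}
An input-accessible network has a structurally output controllable homogeneous extension if and only if $\mu=n_0$. In that case, it suffices to give every node order $\delta+1$. For $m=1$, the condition holds if and only if the core is empty or lies on one stem. Then the core can be left unmodified and $\delta\ell$ added states suffice.
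\end{corollary}
\begin{proof}
Only the case $m=1$, $n_0\ge1$ needs an argument. Walks to core nodes have length at most $n_0$, so $n_0$ distinct labels must include $(1,n_0)$. This label comes from a stem through the whole core. Conversely, such a stem provides distinct labels, and gives $\delta_0=0$ by Theorem~\ref{thm:hosoe}.
\end{proof}

\begin{remark}
In an X-network, the core is covered by stems from distinct inputs. Labeling each core node by one such stem and its position on it gives $\mu=n_0$. In a Y-network, $\mu=n_0=n$ would force the nodes reachable from each input to lie on one stem, contradicting $\delta>0$. Corollary~\ref{cor:hom} thus contains the conclusions of \cite[Cor.~2, Prop.~2]{PBT} on output controllability.

The route taken in \cite[Thm.~2]{PBT}, through controllability of the whole extended state, cannot go beyond X-networks. Indeed, disjoint stems and cycles covering a homogeneous extension project onto walks from distinct inputs and closed walks covering $\Vc$. Splitting off cycles from these walks leaves at most one stem per input.
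\end{remark}

Particular networks may admit smaller designs than those of Theorem~\ref{thm:main}. In the worst case, however, \eqref{eq:orders} is attained both outside and inside the core, and \eqref{eq:total} is attained too.

\begin{proposition}\label{prop:sharp}
For all integers $\delta\ge1$ and $L\ge2$, there are input-accessible networks with deficiency $\delta$ and $\mu=n_0$ (for $\Hc=\emptyset$) of each of the following kinds:
\begin{enumerate}
\item single-input, with empty core and $\ell=L$, and neither an X-network nor a Y-network;
\item two-input and acyclic, with $n=L+2\delta+2$.
\end{enumerate}
In both, every structurally output controllable homogeneous extension has order at least $\delta+1$ at $L$ nodes.
\end{proposition}
\begin{proof}
Both networks contain a path $v_1\to\dots\to v_L$ and $\delta+1$ leaves fed by $v_L$.

For 1), add the edges $u_1\to v_1$ and $v_L\to v_1$. The core is empty and $\ell=L$. A stem contains at most one leaf and no cycle contains any. So the deficiency is $\delta$ and the network is not an X-network. It has a cycle, so it is not a Y-network.

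For 2), add instead a path $p_1\to\dots\to p_{\delta+1}$, edges from $u_1$ and $u_2$ to $p_1$, and an edge from each $p_j$ to $v_1$. All stems meet at $p_1$, and a longest one misses exactly $\delta$ leaves. The deficiency is thus $\delta$. Assigning the label $(2,j)$ to $p_j$, $(2,\delta+1+k)$ to $v_k$, and $(1,j+L+1)$ to the $j$-th leaf gives $\mu=n$.

In both networks, $v_2,\dots,v_L$ and the leaves each have a single in-neighbor. Fix $k\le L$ and a realization of a homogeneous extension. The derivative of order $L-k+1$ of the vector of leaf outputs equals $P\hat x_{v_k}$, for a constant matrix $P$ with $\delta+1$ rows and $\hat n_{v_k}$ columns. If $\hat n_{v_k}\le\delta$, then $\eta^\top P=0$ for some $\eta\ne0$. The lower derivatives are also linear functions of the state. Hence the combination of leaf outputs with coefficients $\eta$ vanishes along every trajectory starting at the origin, which excludes output controllability.
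\end{proof}

\subsection{Modifying a prescribed set of nodes}

We now confine the modifications to a set $\Mc$. For $\Xc\subseteq\Vc$, let $\varphi_\Hc(\Xc)$ be the value of $d_c$ for the system obtained from $\Sigma_\Hc$ by attaching a new, separate input to each node of $\Xc$. It is given by Theorem~\ref{thm:hosoe}. The next result says that modifying an anchored set is worth exactly as much as actuating that set and all of its out-neighbors.

\begin{theorem}\label{thm:place}
Let $\Sigma$ be input-accessible, let $\Hc\subseteq\Mc\subseteq\Vc$, and assume that $\Mc$ is anchored in $\Gr_\Hc$. Among the extensions with heterogeneous set $\Hc$ and order one outside $\Mc$,
\begin{equation*}
\max d_o(\hat\Sigma)=\varphi_\Hc(\Nc[\Mc]).
\end{equation*}
The maximum is attained with order $\delta_\Hc+1$ on $\Mc$. It equals $n$ if and only if $\Vc\setminus\Nc[\Mc]$ is matchable in $\Gr$.
\end{theorem}
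\begin{proof}
Put $\Xc=\Nc[\Mc]$ and $\Zc=\Vc\setminus\Xc$. The nodes of $\Zc$ and their in-neighbors lie outside $\Mc$, so they are unmodified. In any realization,
\begin{equation*}
\dot x_\Zc=A_{\Zc\Zc}x_\Zc+A_{\Zc,\Xc\setminus\Mc}\,x_{\Xc\setminus\Mc}+B_\Zc u,
\end{equation*}
where the blocks come from a realization $(A,B)$ of $\Sigma_\Hc$ and $A_{\Zc\Mc}=0$. The reachable values of $x_\Zc$ therefore lie in the controllable subspace of $(A_{\Zc\Zc},[A_{\Zc\Xc}\ B_\Zc])$. If $r$ is the dimension of that subspace, then $\rank\hat C\hat\Rc\le|\Xc|+r$.

Now attach the new inputs to $(A,B)$. The resulting controllable subspace contains $e_i$ for all $i\in\Xc$. Its projection on $\Zc$ is then the smallest $A_{\Zc\Zc}$-invariant subspace containing $\im[A_{\Zc\Xc}\ B_\Zc]$. So its dimension is $|\Xc|+r$, and we obtain $d_o(\hat\Sigma)\le\varphi_\Hc(\Xc)$.

For the reverse inequality, apply Lemma~\ref{lem:modes} to a generic realization of $\Sigma_\Hc$, with $K=\delta_\Hc$ and all $\Mc_k=\Mc$. The term $\Jc=\emptyset$ of \eqref{eq:modes} equals $n$, and every other term is at least $\varphi_\Hc(\Xc)$.

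The last claim follows from Theorem~\ref{thm:hosoe}. The nodes of $\Xc$ can be matched to their new inputs, and those of $\Zc$ have the same in-neighbors as in $\Gr$.
\end{proof}

Theorem~\ref{thm:place} can save almost all modifications even where \cite[Thm.~2]{PBT} applies.

\begin{corollary}
For every $n\ge6$, there is an X-network with $n$ state nodes that is made structurally output controllable by two homogeneous nodes of order four, while every structurally controllable homogeneous extension modifies at least $n-4$ nodes.
\end{corollary}
\begin{proof}
Let $L=n-5$. Take the edges $u_1\to v$, $v\to v'$, $v'\to v$, the edges $v\to t_j\to p_1$ for $j=1,2,3$, and the path $p_1\to\dots\to p_L\to v$. The only in-neighbor of $v',t_1,t_2,t_3$ is $v$, and one stem covers all nodes but three of these. Hence $\delta=3$. Every state node lies on a cycle, so this is an X-network. The set $\Mc=\{v,v'\}$ is anchored in $\Gr$, and $\Vc\setminus\Nc[\Mc]=\{p_1,\dots,p_L\}$ is matchable. Theorem~\ref{thm:place} gives the first claim.

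The states of a structurally controllable homogeneous extension are covered by disjoint cycles and at most one stem. Follow this cover forward from one state of each $t_j$. The three resulting sequences must run through $p_1,\dots,p_L,v$ in this order, in distinct states. At most one of them can stop on the way, at the end of the stem. Each of these $n-4$ nodes thus has order at least two.
\end{proof}

When all modified nodes are heterogeneous, each is anchored on its own, and their orders can be chosen separately.

\begin{proposition}\label{prop:het}
Let $\Sigma$ be input-accessible, and consider the extensions with heterogeneous set $\Hc$ and order one outside $\Hc$.
\begin{enumerate}
\item Such an extension is structurally output controllable if
\begin{equation}\label{eq:test}
\varphi_\Hc(\Nc[\Yc])+\sum_{j\in\Hc\setminus\Yc}(\hat n_j-1)\ge n\quad\forall\,\Yc\subseteq\Hc .
\end{equation}
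\item If $\Vc\setminus\Nc[\Hc]$ is matchable, then one of them is structurally output controllable and has $\hat n=n+\delta_\Hc$.
\item If $\Sigma$ is a Y-network, then none with $\hat n<n+\delta_\Hc$ is structurally output controllable.
\end{enumerate}
\end{proposition}
\begin{proof}
For 1) and 2), we apply Lemma~\ref{lem:modes} to a generic realization of $\Sigma_\Hc$ and to singletons $\{j\}\subseteq\Hc$. Write $\Kc^j$ for the invariant subspace associated with $\{j\}$. For $\Yc\subseteq\Hc$, the dimension of $\im\bar\Rc+\sum_{j\in\Yc}\Kc^j$ is $\varphi_\Hc(\Nc[\Yc])$.

For 1), list each $\{j\}$ exactly $\hat n_j-1$ times. Given $\Jc$, let $\Yc$ be the union of the singletons it indexes. Then $K-|\Jc|\ge\sum_{j\in\Hc\setminus\Yc}(\hat n_j-1)$, so each term of \eqref{eq:modes} is at least $n$.

For 2), we have $\varphi_\Hc(\Nc[\Hc])=n$, so the subspaces $\Kc^j$ span $\R^n$ modulo $\im\bar\Rc$. Choose $\delta_\Hc$ vectors, the $k$-th in some $\Kc^{j_k}$, that form a basis of the quotient. With $\Mc_k=\{j_k\}$, the dimension in \eqref{eq:modes} is at least $n-\delta_\Hc+|\Jc|$. Each term is again at least $n$.

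For 3), take disjoint stems and cycles covering $d_c(\hat\Sigma)$ states of $\hat\Sigma$. Let $c$ be the number of covered states that belong to nodes outside $\Hc$. Since $\Gr$ is acyclic, each cycle stays inside one node of $\Hc$, and each stem projects onto a stem of $\Gr$. The projected stems leave different inputs, so they are disjoint in a Y-network. Adding the self-loops of the nodes of $\Hc$ that they miss gives $d_c(\Sigma_\Hc)\ge c+|\Hc|$. Therefore
\begin{equation*}
d_o(\hat\Sigma)\le d_c(\hat\Sigma)\le c+\sum_{j\in\Hc}\hat n_j\le\hat n-\delta_\Hc .\qedhere
\end{equation*}
\end{proof}

A structured system is \emph{structurally target controllable} for $\Tc\subseteq\Vc$ if the rows of $\Rc$ indexed by $\Tc$ are generically independent. To our knowledge, no graph-theoretic characterization of this property is known \cite{MP,Xmas}. Dropping the anchoring assumption from Theorem~\ref{thm:place} would require one for networks without self-loops. So would an exact test for arbitrary prescribed orders.

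\begin{proposition}\label{prop:barrier}
Given an input-accessible network $\Sigma'$ and a target set $\Tc$, one can construct in polynomial time a network $\Sigma$ and a node set $\Mc$ for which the following are equivalent:
\begin{enumerate}
\item $\Sigma'$ is structurally target controllable for $\Tc$;
\item the homogeneous extension of $\Sigma$ with order two on $\Mc$ and order one elsewhere is structurally output controllable;
\item some homogeneous extension of $\Sigma$ with order one outside $\Mc$ is structurally output controllable.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:barrier}.

\subsection{Minimizing the number of modified nodes}

Let $\hat S_{\min}$ be the least number of modified nodes in a structurally output controllable extension, with heterogeneity allowed and no restriction on the orders. With first-order nodes only, the corresponding number is $\delta$ \cite[Lemma~3]{PBT}. For Y-networks and maximum order $\hat n_M$, \cite[Thm.~3]{PBT} places the number of heterogeneous modifications between $\delta/\hat n_M$ and $\delta$.

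For $\Zc\subseteq\Vc$, let $\rho(\Zc)$ be the largest size of a matchable subset of $\Zc$ in $\Gr$, and put $\nu=n-\rho(\Vc)$. The nodes covered by disjoint stems and cycles are matchable, so $\nu\le\delta$.

\begin{theorem}\label{thm:min}
Let $\Sigma$ be input-accessible with $\delta>0$. Then
\begin{equation}\label{eq:smin}
\hat S_{\min}=\min\{|\Mc|:\ \Vc\setminus\Nc[\Mc]\text{ is matchable}\}\le\nu,
\end{equation}
and the minimum is attained with at most $\delta$ added states. A set $\Mc$ satisfying the condition in \eqref{eq:smin}, with $|\Mc|\le(1+\ln\nu)\hat S_{\min}$, can be found in polynomial time. For every fixed $\varepsilon\in(0,1)$, approximating $\hat S_{\min}$ within a factor $(1-\varepsilon)\ln\nu$ is NP-hard, even for single-input Y-networks.
\end{theorem}
\begin{proof}
Declaring every modified node heterogeneous does not decrease $d_o$, so we may take $\Hc=\Mc$. Every nonempty $\Mc$ is then anchored, and the empty set is infeasible on both sides of \eqref{eq:smin}. The equality follows from Theorem~\ref{thm:place}, and the number of added states from Proposition~\ref{prop:het}. Taking for $\Mc$ the complement of a largest matchable set gives $\hat S_{\min}\le\nu$.

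For the algorithm, define
\begin{equation*}
f(\Mc)=|\Nc[\Mc]|+\rho(\Vc\setminus\Nc[\Mc])-\rho(\Vc).
\end{equation*}
The function $\rho$ is the rank function of a transversal matroid, and $f(\Mc)$ is the rank of $\Nc[\Mc]$ in the dual matroid. Moreover, $\Nc[\Mc\cup\Mc']=\Nc[\Mc]\cup\Nc[\Mc']$ and $\Nc[\Mc\cap\Mc']\subseteq\Nc[\Mc]\cap\Nc[\Mc']$. Hence $f$ is integer-valued, nondecreasing and submodular, with $f(\emptyset)=0$ and $f(\Vc)=\nu$. The condition in \eqref{eq:smin} reads $f(\Mc)=f(\Vc)$.

For a function with these properties, Wolsey's theorem \cite{Wolsey} states that repeatedly adding an element of largest gain reaches the value $f(\Vc)$ with at most $1+\ln\max_jf(\{j\})$ times the optimal number of elements. Each value of $f$ is obtained by bipartite matching, so this takes polynomial time.

For hardness, consider a set cover instance with elements $1,\dots,p$ and sets $\mathcal S_1,\dots,\mathcal S_q$ that together cover them. Build the path
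\begin{equation*}
u_1\to s_1\to t_1\to s_2\to t_2\to\dots\to s_q\to t_q,
\end{equation*}
and add nodes $z_1,\dots,z_p$, with an edge $s_j\to z_i$ whenever $i\in\mathcal S_j$. The $2q$ state nodes of the path are matchable, and only $2q$ nodes have outgoing edges. Thus $\nu=p$, and the network is a single-input Y-network.

Given a cover, let $\Mc$ consist of the corresponding nodes $s_j$. All $z_i$ lie in $\Nc[\Mc]$, and the remaining nodes are matched to their predecessors on the path.

Conversely, let $\Vc\setminus\Nc[\Mc]$ be matchable. Select $\mathcal S_j$ whenever $s_j$ or $t_j$ is in $\Mc$, and select one set containing $i$ whenever $z_i\in\Mc$. At most $|\Mc|$ sets are selected, and they cover each $i$ with $z_i\in\Nc[\Mc]$. Any other $z_i$ is matched to some $s_j$ with $i\in\mathcal S_j$. As $s_j$ is the only in-neighbor of $t_j$, this forces $t_j\in\Nc[\Mc]$, so $\mathcal S_j$ was selected.

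Hence $\hat S_{\min}$ is the minimum size of a cover. Approximating the latter within $(1-\varepsilon)\ln p$ is NP-hard \cite{DS}.
\end{proof}

In networks with short cycles, homogeneous designs need few more nodes than heterogeneous ones.

\begin{corollary}
Let $\Sigma$ be input-accessible with $\delta>0$, and suppose that every state node lies on a cycle of $\Gr$ with at most $g$ nodes. Then some structurally output controllable homogeneous extension has at most $g\hat S_{\min}$ modified nodes, each of order $\delta+1$.
\end{corollary}
\begin{proof}
Take a minimizer of \eqref{eq:smin} and one such cycle through each of its nodes. The union of these cycles is anchored in $\Gr$ and still satisfies the condition in \eqref{eq:smin}. Apply Theorem~\ref{thm:place} with $\Hc=\emptyset$.
\end{proof}

We finally revisit the two Y-networks analyzed in \cite{PBT}.

\subsubsection{Case study I. Binary tree}
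Consider the complete binary tree of height $h\ge1$, with the input at the root. The design in \cite{PBT} gives heterogeneous second-order dynamics to the set $\Hc$ of all $2^h-1$ internal nodes.

This choice of nodes and orders passes the test \eqref{eq:test}. Given $\Yc\subseteq\Hc$, start one stem at the root and one at the right child of each node of $\Yc$, and always descend to the left. These stems are disjoint and reach $|\Yc|+1$ leaves. Self-loops cover the other internal nodes. The left side of \eqref{eq:test} is therefore at least $2|\Hc|+1=n$.

With unrestricted orders, \eqref{eq:smin} gives
\begin{equation*}
\hat S_{\min}=2^{h-1}+2^{h-3}+\dots=\lfloor2^{h+1}/3\rfloor .
\end{equation*}
Indeed, $\Mc$ must meet every triple formed by an internal node and its children, since otherwise both children need the same in-neighbor. The triples rooted at depths $h-1,h-3,\dots$ are disjoint, which gives the lower bound. Choosing their roots leaves at most the root of the tree outside $\Nc[\Mc]$, and that node is matched to the input.

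\subsubsection{Case study II. Single bifurcation}
Here the input drives a root that feeds two paths of $h$ nodes each, so $\delta=h$. For even $h$, the design in \cite{PBT} uses $h/2$ second-order nodes. Since $\nu=1$, Theorem~\ref{thm:min} gives $\hat S_{\min}=1$ for every $h$. By Theorem~\ref{thm:place}, a heterogeneous root of order $h+1$ is enough.

\section{Conclusion}\label{sec:concl}

For input-accessible networks, we determined the largest output controllable dimension that higher-order local dynamics can provide with a given set of heterogeneous nodes. Order $\delta+1$ always suffices to reach it and is sometimes necessary. Modifying an anchored set of nodes yields the same dimension as actuating the set and its out-neighbors. With heterogeneity allowed and orders unrestricted, this turns the minimization of modified nodes into a covering problem with a tight logarithmic approximation threshold.

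Some questions remain. We have not characterized the smallest order needed by an individual network, nor the minimum number of modified nodes under a small cap on the orders. Proposition~\ref{prop:barrier} shows that exact tests for prescribed orders encompass structural target controllability, so special topologies are the natural place to start. The control energy required by these designs also deserves study.

\appendices
\section{Nonzero modes are generically controllable}\label{app:modes}

The following fact is classical (see, e.g., \cite{Murota}), and we include a proof for completeness. For a generic realization of an input-accessible structured pair $(A,B)$, there are no complex $\lambda\ne0$ and $w\ne0$ with
\begin{equation}\label{eq:pbh}
w^\top A=\lambda w^\top,\qquad w^\top B=0 .
\end{equation}

Let the $P$ free parameters range over $\mathbb C^P$. Fix the support $\Jc$ of $w$, and normalize one nonzero entry of $w$ to one. The pairs $(\lambda,w)$ then form a variety of dimension $|\Jc|$.

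For a fixed pair, \eqref{eq:pbh} imposes one affine equation on each column of $[A\ B]$, and different columns involve different parameters. The equation of a column $j\in\Jc$ has right side $\lambda w_j\ne0$, so it is either unsatisfiable or defines a hyperplane. By accessibility, some edge enters $\Jc$ from a state or input node outside $\Jc$. The column of that node defines one more hyperplane. The solutions thus form an empty set or an affine space of dimension at most $P-|\Jc|-1$.

It follows that the variety of all solutions, in $\lambda$, $w$ and the parameters, has dimension at most $P-1$. Its projection lies in a proper algebraic subset of $\mathbb C^P$, whose real points form a proper algebraic subset of $\R^P$. There are finitely many supports $\Jc$, which completes the proof.

\section{Proof of Proposition~\ref{prop:barrier}}\label{app:barrier}

Let $\Sigma'$ have $n'$ states, matrices $(A,B)$ and controllability matrix $\Rc$. For each state node $v\notin\Tc$, add two inputs $w_v,w'_v$, a node $p_v$, and the edges $w_v\to v$, $w_v\to p_v$ and $w'_v\to p_v$. Add also two disjoint paths of $n'$ new nodes each, both fed by $p_v$. This defines $\Sigma$. Let $\Mc=\{p_v:v\notin\Tc\}$.

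We work with the rows of $\hat C[\hat B\ \hat A\hat B\ \cdots]$, indexing columns by an input and a walk length. Let $\Lc$ be the set of columns $(w_v,k)$ and $(w'_v,k)$ with $v\notin\Tc$ and $2\le k\le n'+1$. There are exactly $|\Lc|$ path nodes, and their rows are supported on $\Lc$.

Restricted to the original $n'$ rows, the nonzero columns outside $\Lc$ are among the columns of $A^kB$ for $k\ge0$ and the vectors $e_v$ and $A^ke_v$ for $v\notin\Tc$, $k>n'$. By Lemma~\ref{lem:nonzero}, for generic $(A,B)$ they span
\begin{equation*}
\im\Rc+\spn\{e_v:v\notin\Tc\}.
\end{equation*}
This subspace is $\R^{n'}$ exactly when the rows of $\Rc$ indexed by $\Tc$ are independent. So 1) holds if and only if the original rows are generically independent after the columns in $\Lc$ are deleted.

Assume 3) and take a generic realization. The rows of the path nodes are independent, so they span $\R^\Lc$. The original rows are independent modulo this space, which gives 1).

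Assume 1). Let $w_v$ drive the first state of $p_v$ and $w'_v$ the second. Feed each path from one of these states, and let the output of $p_v$ be the second. With unit weights, the rows of the new nodes are the coordinate vectors of the columns in $\Lc$ and of the columns $(w'_v,1)$. The original rows vanish on the latter columns, so all rows are independent for generic $(A,B)$. This gives 2), which trivially implies 3).

\begin{thebibliography}{99}
\bibitem{Newman} M.~E.~J. Newman, ``The structure and function of complex networks,'' \emph{SIAM Rev.}, vol.~45, pp.~167--256, 2003.
\bibitem{LB} Y.-Y. Liu and A.-L. Barab\'asi, ``Control principles of complex systems,'' \emph{Rev. Mod. Phys.}, vol.~88, 035006, 2016.
\bibitem{Lin} C.-T. Lin, ``Structural controllability,'' \emph{IEEE Trans. Autom. Control}, vol.~19, pp.~201--208, 1974.
\bibitem{Hosoe} S.~Hosoe, ``Determination of generic dimensions of controllable subspaces and its application,'' \emph{IEEE Trans. Autom. Control}, vol.~25, pp.~1192--1196, 1980.
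\bibitem{DCW} J.-M. Dion, C.~Commault, and J.~van der Woude, ``Generic properties and control of linear structured systems: a survey,'' \emph{Automatica}, vol.~39, pp.~1125--1144, 2003.
\bibitem{LSB} Y.-Y. Liu, J.-J. Slotine, and A.-L. Barab\'asi, ``Controllability of complex networks,'' \emph{Nature}, vol.~473, pp.~167--173, 2011.
\bibitem{ZZ} Y.~Zhang and T.~Zhou, ``Minimal structural perturbations for network controllability: Complexity analysis,'' arXiv:1803.07928, 2018.
\bibitem{Cowan} N.~J. Cowan, E.~J. Chastain, D.~A. Vilhena, J.~S. Freudenberg, and C.~T. Bergstrom, ``Nodal dynamics, not degree distributions, determine the structural controllability of complex networks,'' \emph{PLoS ONE}, vol.~7, e38398, 2012.
\bibitem{PBT} M.~Peruzzo, G.~Baggio, and F.~Ticozzi, ``Obtaining structural network controllability with higher-order local dynamics,'' arXiv:2504.17417, 2025.
\bibitem{CG} X.~Chen and B.~Gharesifard, ``Sparse linear ensemble systems and structural averaged controllability: Single-input case,'' arXiv:2312.09083, 2023.
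\bibitem{MCG} A.~Neshaei Moghaddam, X.~Chen, and B.~Gharesifard, ``Structural averaged controllability for linear ensemble systems: Multi-input case,'' arXiv:2607.27706, 2026.
\bibitem{Gao} J.~Gao, Y.-Y. Liu, R.~M. D'Souza, and A.-L. Barab\'asi, ``Target control of complex networks,'' \emph{Nat. Commun.}, vol.~5, 5415, 2014.
\bibitem{Czeizler} E.~Czeizler, K.-C. Wu, C.~Gratie, K.~Kanhaiya, and I.~Petre, ``Structural target controllability of linear networks,'' \emph{IEEE/ACM Trans. Comput. Biol. Bioinform.}, vol.~15, pp.~1217--1228, 2018.
\bibitem{Xmas} M.~Peruzzo, G.~Baggio, and F.~Ticozzi, ``Finding conditions for target controllability under Christmas trees,'' arXiv:2504.17406, 2025.
\bibitem{NA} J.~C. Nacher and T.~Akutsu, ``Dominating scale-free networks with variable scaling exponent: heterogeneous networks are not difficult to control,'' \emph{New J. Phys.}, vol.~14, 073005, 2012.
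\bibitem{Olshevsky} A.~Olshevsky, ``Minimal controllability problems,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~1, pp.~249--258, 2014.
\bibitem{Clark} A.~Clark, B.~Alomair, L.~Bushnell, and R.~Poovendran, ``Submodularity in input node selection for networked systems,'' arXiv:1605.09465, 2016.
\bibitem{Rado} R.~Rado, ``A theorem on independence relations,'' \emph{Quart. J. Math.}, vol.~13, pp.~83--89, 1942.
\bibitem{Perfect} H.~Perfect, ``Independence spaces and combinatorial problems,'' \emph{Proc. London Math. Soc.}, vol.~19, pp.~17--30, 1969.
\bibitem{MP} K.~Murota and S.~Poljak, ``Note on a graph-theoretic criterion for structural output controllability,'' \emph{IEEE Trans. Autom. Control}, vol.~35, pp.~939--942, 1990.
\bibitem{Wolsey} L.~A. Wolsey, ``An analysis of the greedy algorithm for the submodular set covering problem,'' \emph{Combinatorica}, vol.~2, pp.~385--393, 1982.
\bibitem{DS} I.~Dinur and D.~Steurer, ``Analytical approach to parallel repetition,'' in \emph{Proc. 46th ACM Symp. Theory of Computing}, 2014, pp.~624--633.
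\bibitem{Murota} K.~Murota, \emph{Matrices and Matroids for Systems Analysis}. Springer, 2000.
\end{thebibliography}
\end{document}
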